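# Locality without Conditioning in Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decay of correlation in constrained optimization is usually deduced from two conditioning assumptions: a spectral gap for the constraints, and two-sided bounds on the curvature of the cost. We show that, on average over the variables, neither is needed for a broad class of sparse problems. We consider separable costs with positive second derivatives, and linear constraints with boundedly many nonzero entries per row and column. Each entry either belongs to a fixed finite set of real numbers, or is an independent bounded random variable with bounded density. We prove that the average correlation beyond distance $r$ tends to zero as $r\to\infty$, uniformly in the size of the problem, its topology, the right-hand side and the cost. With random entries this holds with high probability. The rate is $O(1/\log r)$ when the finite set consists of algebraic numbers. We derive local algorithms, accurate on average, for small finite perturbations of self-concordant problems and for minimum-weight bases. We also prove that solutions of capacitated strongly convex problems with Gaussian linear costs are nearly local functions of those costs.

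## 1 Introduction

When one piece of data changes in a large optimization problem, how much of the solution has to change? Rebeschini and Tatikonda [15] proposed to treat the sensitivity of the optimal point as a correlation, and called a problem local when this correlation decays with distance. They proved exponential decay for network flows on expanders, and asked for locality in more general problems and in cold-start settings.

Later work covers general linear constraints [4] and graph-structured nonlinear programs [17]. The rate of decay in these results is governed by a condition number: that of $A(\nabla^2f)^{-1}A^T$ in [4], and that of the Hessian of the Lagrangian in [17]. Both the constraints and the cost can make this number diverge. Small singular values appear as soon as the network contains a large grid. Curvatures separate by arbitrarily many orders of magnitude near capacity constraints, and along the central path of a linear program. One would like to know whether locality itself disappears in these regimes, or only the bounds do.

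We show that locality survives at most of the variables. The contributions are as follows, with all proofs deferred to the appendices.

**1) Decay of correlation for arbitrary curvature.** Section 2 introduces a correlation that does not depend on the units of the variables. It is given by the squared entries of a weighted projection onto $\operatorname{Ker}(A)$. In Section 3 we approximate this projection by an explicit local matrix, with one error bound valid for *all* positive weights (Theorem 1). For an integer matrix with $n$ columns, entries bounded by $k$, and at most $k$ nonzero entries per row and column, the result is
$$
\frac1n\sum_{d(i,j)>r}\operatorname{Cor}(i,j)\le \frac{200\log k}{\log r}\qquad(k\ge2,\ r\ge4).
$$
For equal weights, such an estimate follows from Lück's determinant argument [10], whose $1/\log r$ rate was made explicit by Clair and Whyte [5]. We make no claim on that case. What is new is the uniformity in the weights, which may occupy as many different scales as there are variables.

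Weight-independent bounds of other kinds are known. Vavasis and Ye [18] use a bound on the norm of weighted projections, and also treat the weights scale by scale. For electrical flows there are the $\ell_1$ bounds of [16] and the theory of wired spanning forests [2], both specific to graphs.

**2) Real coefficients.** Theorem 1 allows any fixed finite set of real coefficients, together with any number of bounded, independently noisy ones. The distinction between exact and inexact entries is that of Murota's mixed matrices [13]. With transcendental coefficients a nonzero minor can be extremely small, and the determinant argument fails. We repair it by moving the coefficients slightly, and by showing that the projection hardly moves, whatever the weights.

The closest earlier result is Jaikin-Zapirain's approximation theorem for sofic groups with complex coefficients [8], which followed the algebraic case [7] and the case of a single spectral parameter [1]. These results concern equal weights. Our proof does not use them.

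**3) Localized algorithms.** Section 4 gives three applications in which the curvatures are unbounded. The first is a warm-start algorithm for self-concordant costs and perturbations that are small in the local norm. Its average error is uniform along the central path of a linear program. The second is a cold-start locality theorem for strongly convex problems with capacities and Gaussian linear costs. The third is a local rule that identifies most of a minimum-weight basis.

We do not prove locality for arbitrary deterministic real matrices. Also, the radii we obtain are large, so the results are structural rather than practical.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $M^*$ for the conjugate transpose, and $e_j$ for the coordinate vectors. The variable set is $\mathcal V$, with $n:=|\mathcal V|$. Two variables are adjacent if they appear in a common constraint. The resulting distance is $d$, and $\mathcal N_r(j):=\{i:d(i,j)\le r\}$. A *basis* of a matrix is a maximal independent set of columns. For $B\subseteq\mathcal V$ we set $h^B:=\prod_{i\in B}h_i$. Empty determinants equal one.

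## 2 Sensitivity and correlation

Consider the problem
$$
\text{minimize }\ f(x):=\sum_{i\in\mathcal V}f_i(x_i)\qquad\text{subject to }\ Ax=b. \tag{1}
$$
Each $f_i$ is twice continuously differentiable on an open interval, with $f_i''>0$. We consider any $b$ for which the minimum is attained, and call the minimizer $x^\star(b)$. The rows of $A$ may be dependent.

For a positive diagonal matrix $H=\operatorname{diag}(h_i)$, let
$$
P:=\text{the orthogonal projection onto }H^{1/2}\operatorname{Ker}(A).
$$
Take $H=\nabla^2f(x^\star(b))$. The optimality condition is $\nabla f(x)\perp\operatorname{Ker}(A)$. The implicit function theorem gives the following form of the sensitivity formula of [15]:
$$
\nabla_jx^\star:=\frac{d}{d\varepsilon}x^\star(b+\varepsilon Ae_j)\Big|_{\varepsilon=0}=H^{-1/2}(I-P)H^{1/2}e_j .
$$
For a network flow, $Ae_j$ is a unit demand between the endpoints of edge $j$.

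**Definition 1 (Correlation).** For $i\ne j$, let
$$
\operatorname{Cor}(i,j):=(\nabla_jx^\star)_i\,(\nabla_ix^\star)_j=\frac{h_i}{h_j}(\nabla_jx^\star)_i^2=P_{ij}^2 .
$$

This is the second-order cost of the response at $i$, relative to the second-order cost of absorbing the perturbation at $j$. It is unchanged when variables or constraints are rescaled. Since $\sum_{i\ne j}\operatorname{Cor}(i,j)=P_{jj}(1-P_{jj})$, each variable has total correlation at most $1/4$. The question is how much of it can lie far away.

## 3 Locality without conditioning

### 3.1 Constraint matrices

**Definition 2 (Type of a matrix).** Let $k\ge2$ be an integer, $S\subset[-k,k]$ a finite set, and $\sigma\in(0,1]$. A matrix is of *type* $(S,k,\sigma)$ if it vanishes outside a fixed set of positions, at most $k$ in each row and column, and each entry at these positions is of one of two kinds.

- An *exact* entry is a fixed element of $S$.
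- A *noisy* entry is a random variable in $[-k,k]$ with density at most $1/\sigma$. The noisy entries are independent.

Either kind may be absent. Examples include multicommodity flows with boundedly many commodities on bounded-degree networks, and sparse linear models assembled from finitely many kinds of components.

### 3.2 A local approximation of the projection

Set $K:=2k^2$, so that $\|A\|\le K$. For an integer $r\ge4$ and a number $a>0$, define
$$
\Lambda:=\sqrt r,\qquad L:=I+\frac{\Lambda-1}{K^2}A^*A,\qquad R(a):=H^{1/2}(H+aL)^{-1}H^{1/2}.
$$
Then $I\preceq L\preceq\Lambda I$. The matrix $R(a)$ replaces the constraints by a quadratic penalty and adds curvature $a$ to every variable. No single value of $a$ suits all the variables, so each column uses values near its own curvature. Define $Q$ by
$$
Qe_j:=\frac1{\log\Lambda}\int_{h_j/\Lambda}^{h_j}R(a)e_j\,\frac{da}a. \tag{2}
$$

To localize $Q$ we use polynomial approximation, as in [6]. Let $E:=H+a\Lambda I$ and $T:=aE^{-1/2}(\Lambda I-L)E^{-1/2}$. Then $H+aL=E^{1/2}(I-T)E^{1/2}$ and $0\preceq T\preceq(1-1/\Lambda)I$. Hence
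$$
R_r(a):=(HE^{-1})^{1/2}\sum_{t=0}^{r-1}T^t\,(HE^{-1})^{1/2}
$$
satisfies
$$
0\preceq R_r(a)\preceq R(a)\preceq I,\qquad \|R(a)-R_r(a)\|\le\sqrt r\,e^{-\sqrt r}. \tag{3}
$$
Let $P_r$ be defined by (2) with $R_r$ in place of $R$. The column $P_re_j$ is supported on $\mathcal N_r(j)$. It depends only on the columns of $A$ and the curvatures in $\mathcal N_r(j)$.

**Definition 3 (Local matrix).** The matrix $A$ is *$\omega$-local* if
$$
\|P-P_r\|_F^2\le\omega(r)\,n
$$
for every integer $r\ge4$ and every positive diagonal matrix $H$.

### 3.3 Decay of correlation

The main result is proved in Appendices A–D.

**Theorem 1 (Locality for all curvatures).** *For every $(S,k,\sigma)$ there is a function $\omega$, with $\omega(r)\to0$ as $r\to\infty$, for which the following holds. A matrix of type $(S,k,\sigma)$ with no noisy entries is $\omega$-local. A general matrix of this type is $\omega$-local with probability at least $1-2^{-n}$.*

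*If $S$ consists of algebraic numbers, one can take $\omega(r)=C(S,k,\sigma)/\log r$. If $S\subset\mathbb Z$ and there are no noisy entries, one can take $\omega(r)=200\log k/\log r$.*

The event in the theorem depends only on $A$, so the costs may be chosen after the noise is seen. Since $(P_r)_{ij}=0$ when $d(i,j)>r$, we obtain the following.

**Corollary 1 (Decay of correlation).** *Let $A$ be $\omega$-local. For every cost and every $b$ as in Section 2, and every $r\ge4$,*
$$
\frac1n\sum_{i,j:\ d(i,j)>r}\operatorname{Cor}(i,j)\le\omega(r).
$$
*The same bound holds after the rows and columns of $A$ are multiplied by arbitrary nonzero numbers.*

**Remark 1 (Averaging and rates).** The average cannot be replaced by a maximum. Take the constraints $x_i=x_{i+1}$ along a path, with $h_1=h_n=1$, and let the other curvatures tend to zero. Then $\operatorname{Cor}(1,n)\to1/4$. Exponential decay also fails. The same constraints on a cycle of length $4r+2$, with $H=I$, give the value $1/(8r+4)$ in Corollary 1.

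**Remark 2 (Equal weights).** When $H=I$, the matrix $P_r$ is a polynomial in $A^TA$. For $r\ge25$, (3) shows that its eigenvalue is at least $1/4$ on each singular vector with singular value at most $r^{-1/4}$. Thus $A$ has at most $16\,\omega(r)n$ singular values in $(0,r^{-1/4}]$. This is the estimate needed for the sofic approximation theorem of [8], so our argument also gives a short proof of that known result.

For quadratic costs and random signs, a separate argument allows entries of any magnitude and gives the rate $1/r$.

**Proposition 1 (Random signs).** *Fix a positive diagonal $H$ and a real matrix with $\nu$ nonzero entries. Obtain $A$ by multiplying these entries by independent uniform signs. Then*
$$
\mathbf E\sum_{i,j:\ d(i,j)<\infty}d(i,j)P_{ij}^2\le\nu/4 .
$$

## 4 Localized algorithms

Throughout this section $A$ is a fixed $\omega$-local matrix and $r\ge4$. The proofs are in Appendix E.

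### 4.1 Warm start: bias and variance

Assume that each $f_i$ is self-concordant [14]. That is, it is three times continuously differentiable, tends to $+\infty$ at each finite endpoint of its interval, and satisfies $|f_i'''|\le2(f_i'')^{3/2}$.

Suppose that $x^0=x^\star(b)$ is known, and let $H=\nabla^2f(x^0)$. We want the solution after the perturbation $p_j:=s_jh_j^{-1/2}Ae_j$. Define a coordinatewise map $\psi$ by
$$
\psi_i(u):=u-h_i^{-1/2}\big(f_i'(x_i^0+h_i^{-1/2}u)-f_i'(x_i^0)\big).
$$
The localized algorithm is
$$
\xi_0^j=0,\qquad \xi_{t+1}^j=s_je_j+P_r\big(\psi(\xi_t^j)-s_je_j\big),\qquad x_t^j=x^0+H^{-1/2}\xi_t^j .
$$
In $t$ steps it reads and updates only data in $\mathcal N_{tr}(j)$. Its iterates need not be exactly feasible.

**Theorem 2 (Error of the localized algorithm).** *Suppose that the $f_i$ are self-concordant and $|s_j|\le s\le1/16$ for all $j$. Then each $x^\star(b+p_j)$ exists, and for every $t\ge0$,*
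$$
\bigg(\frac1n\sum_j\big\|H^{1/2}\big(x_t^j-x^\star(b+p_j)\big)\big\|^2\bigg)^{1/2}\le s\Big(4\sqrt{\omega(r)}+2^{1-t}\Big).
$$

The two terms correspond to the bias and the variance of [15]. For integer constraints, accuracy $\varepsilon s$ is reached within radius $k^{O(1/\varepsilon^2)}$.

As an example, take $f_i(x)=c_ix/\mu-\log x$. Then $x^0$ lies on the central path of a linear program, and $h_i=(x_i^0)^{-2}$. The theorem controls errors relative to the coordinates of $x^0$, for perturbations of up to one sixteenth of the contribution $x_j^0Ae_j$ of variable $j$. The bound does not depend on $b$, $c$ or $\mu$.

### 4.2 Cold start with capacities

Let $f_i\in C^2(\mathbb R)$ satisfy $f_i''\ge\alpha>0$, and let $J_i$ be closed intervals. Assume that the following problem is feasible, and call its solution $x(c)$:
$$
\text{minimize }\ \sum_if_i(x_i)-c^Tx\qquad\text{subject to }\ Ax=b,\quad x_i\in J_i\ \text{ for all }i.
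$$

**Theorem 3 (Local determination of the solution).** *If the $c_i$ are independent Gaussian variables of variance $\gamma^2$, then*
$$
\frac1n\sum_i\mathbf E\Big(x_i(c)-\mathbf E\big[x_i(c)\,\big|\,c_{\mathcal N_r(i)}\big]\Big)^2\le\frac{\gamma^2}{\alpha^2}\,\omega(r).
$$

Here all the costs change at once, and no previous solution or constraint qualification is assumed. The theorem bounds the information about $c$ that a typical variable needs. The local rule itself may depend on all the deterministic data.

### 4.3 Minimum-weight bases

Letting all ratios of curvatures diverge gives a combinatorial statement.

**Corollary 2 (Local selection of a basis).** *Give the columns of $A$ arbitrary distinct weights. There is a deterministic rule that guesses whether column $j$ belongs to the minimum-weight basis, using only the columns in $\mathcal N_r(j)$ and the order of their weights. It is wrong on at most $4\,\omega(r)n$ columns.*

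## 5 Conclusions

For separable costs and the sparse matrices of Definition 2, average locality does not depend on the conditioning of the constraints or of the cost. It therefore persists at capacity constraints and along central paths. Two questions remain. The first is whether correlation decays on average for every deterministic real matrix, at a rate depending only on the number of nonzero entries per row and column. The second is the optimal rate for integer matrices, which our results place between $1/r$ and $1/\log r$.

## A Determinants and regularized projections

This appendix reduces the approximation of $P$ to a lower bound on a single minor. The definitions of $P$ and $Q$ apply to any complex matrix with $\|A\|\le K$.

**Lemma 1.** *Let $A$ be a complex matrix with $n$ columns, rank $\rho$ and $\|A\|\le K$. Let $B$ be a basis minimizing $h^B$. Suppose that some $\rho\times\rho$ minor in the columns $B$ has modulus at least $e^{-\ell n}$, with $\ell\ge0$. Then, with $\kappa:=\ell+\log K$,*
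$$
\|P-Q\|_F^2\le\frac{24\,\kappa n}{\log\Lambda}.
$$

*Proof.* Let the columns of $N$ be an orthonormal basis of $\operatorname{Ker}(A)$, and set
$$
\Gamma:=N^*HN,\qquad U(a):=H^{1/2}N(\Gamma+aI)^{-1}N^*H^{1/2}.
$$
Then $U(0)=P$. For positive definite $M$ we have $v^*M^{-1}v=\max_x(2\operatorname{Re}v^*x-x^*Mx)$. Restricting this maximum to $\operatorname{Ker}(A)$, with $M=H+aL$, gives $U(a)\preceq R(a)$. Altogether,
$$
0\preceq U(a)\preceq P,\qquad U(a)\preceq R(a),\qquad \frac{h_j}{h_j+a\Lambda}\le R(a)_{jj}\le\frac{h_j}{h_j+a}. \tag{4}
$$
We will use the identity
$$
\int_0^\infty\Big(\frac{\mu}{\mu+a}-\mathbf 1_{a<1}\Big)\frac{da}a=\log\mu\qquad(\mu>0). \tag{5}
$$

*Step 1: the effect of the added curvature.* By the Cauchy–Binet formula, $\det\Gamma=\sum_J|\det N_J|^2h^J$, where $J$ ranges over sets of $n-\rho$ rows of $N$. Differentiating in $\log h_j$ gives the usual determinantal representation [11]:
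$$
P_{jj}=\sum_{J\ni j}\pi(J),\qquad \pi(J):=\frac{|\det N_J|^2h^J}{\det\Gamma}. \tag{6}
$$
Let $A'$ consist of the $\rho$ rows of the given minor, so that $\operatorname{Ker}(A')=\operatorname{Ker}(A)$. Complementary minors of a unitary matrix have the same modulus. Therefore
$$
|\det N_J|^2=\frac{|\det A'_{J^c}|^2}{\det(A'A'^*)}.
$$
It follows that $\pi$ is supported on complements of bases, that $B^c$ maximizes $h^J$ on this support, and that $|\det N_{B^c}|^2\ge e^{-2\kappa n}$. Hence
$$
\sum_jP_{jj}\log h_j=\sum_J\pi(J)\log h^J\le\log h^{B^c}\le\log\det\Gamma+2\kappa n .
$$
We have $\operatorname{tr}U(a)=\operatorname{tr}\Gamma(\Gamma+aI)^{-1}$ and $\operatorname{tr}P=n-\rho$. Applying (5) to the eigenvalues of $\Gamma$ yields
$$
\sum_j\int_0^\infty\big(U(a)_{jj}-P_{jj}\mathbf 1_{a<h_j}\big)\frac{da}a=\log\det\Gamma-\sum_jP_{jj}\log h_j\ge-2\kappa n .
$$
By (4), the range $a>h_j$ contributes at most $\log2<1$ for each $j$. Thus
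$$
\sum_j\int_0^{h_j}\big(P-U(a)\big)_{jj}\frac{da}a\le2\kappa n+n. \tag{7}
$$

*Step 2: the effect of the penalty.* Applying (5) to the eigenvalues of $L^{-1/2}HL^{-1/2}$ yields
$$
\sum_j\int_0^\infty\big(R(a)_{jj}-\mathbf 1_{a<h_j}\big)\frac{da}a=-\log\det L .
$$
The right side does not depend on $H$. The range $a>h_j$ contributes a nonnegative amount. The range $a<h_j/\Lambda$ contributes at least $-1$, because $1-R(a)_{jj}\le a\Lambda/h_j$. Writing $I_j:=[h_j/\Lambda,h_j]$, we get
$$
\sum_j\int_{I_j}\big(1-R(a)_{jj}\big)\frac{da}a\ge\log\det L-n .
$$
The product of the nonzero eigenvalues of $A^*A$ is the sum of the squared moduli of the $\rho\times\rho$ minors of $A$. Since $\Lambda\ge2$, this gives $\det L\ge\big(\Lambda/(2K^2)\big)^\rho e^{-2\ell n}$. Using $\sum_j(1-P_{jj})=\rho$, we obtain
$$
\sum_j\int_{I_j}\big(R(a)-P\big)_{jj}\frac{da}a\le\rho\log\Lambda-\log\det L+n\le2\kappa n+2n. \tag{8}
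$$

*Step 3: from diagonal entries to columns.* Both $R-U$ and $P-U$ lie between $0$ and $I$, so each dominates its square. Therefore
$$
\|(R-P)e_j\|^2\le2(R-U)_{jj}+2(P-U)_{jj}=2(R-P)_{jj}+4(P-U)_{jj}.
$$
Integrate over $I_j$ against $da/a$ and sum over $j$. The integrand in (7) is nonnegative, so (7) and (8) bound the result by $12\kappa n+8n\le24\kappa n$. Jensen's inequality applied to (2) completes the proof. ∎

## B Minors near a transcendental point

For $z\in\mathbb C^m$, write $|z|:=\max_i|z_i|$. For a nonzero polynomial $p$ in $m$ variables, let $\|p\|_1$ be the sum of the moduli of its coefficients. Let $\mathsf M(p)$ be its Mahler measure, the geometric mean of $|p|$ on the unit torus. We use the following standard facts [12]. The measure is multiplicative, it is at least $1$ on nonzero integer polynomials, and
$$
|p(0)|\le\mathsf M(p)\le\|p\|_1\le2^{m\deg p}\,\mathsf M(p). \tag{9}
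$$
The *size* $\tau(p):=\deg p+\log\mathsf M(p)$ is additive under products. Only finitely many integer polynomials have size below a given bound.

Given $\theta\in\mathbb C^m$, let $\mathsf M_\eta(p)$ be the Mahler measure of $z\mapsto p(\theta+\eta z)$. The next lemma says that an integer polynomial cannot be very small on a whole polydisc around an algebraically independent point. The resultant estimate in its proof is of the kind used in Gelfond's criterion with multiplicities [9].

**Lemma 2.** *Let $\theta_1,\dots,\theta_m$ be algebraically independent over $\mathbb Q$. For every $\varepsilon>0$ there is $\eta_0\in(0,1)$ such that*
$$
\mathsf M_\eta(p)\ge\eta^{\varepsilon\tau(p)}
$$
*for all $\eta\in(0,\eta_0]$ and all nonzero $p\in\mathbb Z[z_1,\dots,z_m]$.*

*Proof.* We use induction on $m$. For $m=0$ we have $|p|\ge1$. Let $m\ge1$, and assume $\varepsilon\le1$. Constants $C$ depend only on $\theta$.

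Both sides are multiplicative in $p$, so we may take $p$ irreducible. If $p$ does not involve $z_m$, the induction hypothesis applies. Among the other polynomials, only finitely many have $\tau(p)\le4/\varepsilon$. Each of these has $\tau(p)\ge1$ and $\mathsf M_\eta(p)\ge|p(\theta)|>0$, so it satisfies the claim for small $\eta$.

It remains to treat $\tau:=\tau(p)>4/\varepsilon$. Let $D\in[1,\tau]$ be the degree of $p$ in $z_m$, and let
$$
q:=\operatorname{Res}_{z_m}(p,\partial p/\partial z_m)\in\mathbb Z[z_1,\dots,z_{m-1}].
$$
Irreducibility gives $q\ne0$. The Sylvester matrix has order $2D-1$, and its entries have degree at most $\tau$ and $\|\cdot\|_1$ at most $e^{C\tau}$. Hence $\tau(q)\le C_1\tau D$, where $C_1$ depends only on $m$.

Suppose that $\mathsf M_\eta(p)<\eta^{\varepsilon\tau}$. Fix $z_1,\dots,z_{m-1}$ with $|z_i-\theta_i|\le\eta$. Apply (9) to $p(\theta+\eta z)$, and use also $\|p(\theta+z)\|_1\le e^{C\tau}$. We find that the coefficients of $(z_m-\theta_m)^j$ in $p$ and in $\partial p/\partial z_m$ have modulus at most
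$$
e^{C\tau}\min\{1,\eta^{\varepsilon\tau-j-1}\}.
$$
The resultant is invariant under translation of $z_m$, so we may compute it from these coefficients.

Index the columns of the Sylvester matrix by the powers $j=0,\dots,2D-2$. Column $j$ contains only coefficients of index at most $j$. If $j\le\varepsilon\tau/4$, its entries are therefore at most $e^{C\tau}\eta^{\varepsilon\tau/2}$ in modulus. There are at least $\min\{D,\varepsilon\tau/4\}\ge\varepsilon D/4$ such columns. Thus
$$
\mathsf M_\eta(q)\le e^{C\tau D}\eta^{\varepsilon^2\tau D/8}.
$$
The induction hypothesis, with $\varepsilon^2/(16C_1)$ in place of $\varepsilon$, gives $\mathsf M_\eta(q)\ge\eta^{\varepsilon^2\tau D/16}$. The two bounds contradict each other once $\eta^{\varepsilon^2/16}<e^{-C}$. This threshold does not depend on $p$. ∎

We now deform a matrix $A$ of type $(S,k,\sigma)$. Let $\theta\in\mathbb R^m$ be a transcendence basis of $\mathbb Q(S)$, and write $\mathbb Q(S)=\mathbb Q(\theta,y_0)$. After multiplying $y_0$ by a nonzero element of $\mathbb Z[\theta]$, its minimal polynomial is $g(\theta,Y)$ for some $g\in\mathbb Z[z,Y]$ that is monic in $Y$. Write each nonzero $s\in S$ as $g_s(\theta,y_0)/q_0(\theta)$, with integer polynomials $g_s$ and a common $q_0$.

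The root $y_0$ is simple, so it extends to a holomorphic solution $y(z)$ of $g(z,y(z))=0$ near $\theta$. Let $A(z)$ be obtained by replacing each nonzero exact entry $s$ with $g_s(z,y(z))/q_0(z)$. The other entries are unchanged. There is $\delta\in(0,1]$, depending only on $S$ and $k$, such that $A(z)$ is holomorphic on a neighborhood of the polydisc $|z-\theta|\le\delta$, and on this polydisc
$$
\|A(z)\|\le K,\qquad \|A(z)-A\|\le C|z-\theta|. \tag{10}
$$
If $S$ is algebraic, then $m=0$ and there is nothing to deform. From here on, constants may depend on $(S,k,\sigma)$.

**Lemma 3.** *There are $r_0$ and a nonnegative function $\ell(r)=o(\log r)$, depending only on $(S,k,\sigma)$, such that the following hold with probability at least $1-2^{-n}$, and always when there is no noise.*

1. *Every minor of $A(z)$ that vanishes at $\theta$ vanishes identically.*
2. *For every $r\ge r_0$, every other minor has modulus at least $e^{-\ell(r)n}$ at some point with $|z-\theta|\le1/r$.*

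*If $S$ is algebraic, $\ell$ can be taken constant.*

*Proof.* Suppose first that there is no noise. A minor of order $\nu\le n$ has the form $F(z)=q_0(z)^{-\nu}G(z,y(z))$ with $G\in\mathbb Z[z,Y]$. Since each row has at most $k$ nonzero entries, $\deg G\le Cn$ and $\|G\|_1\le e^{Cn}$. If $F(\theta)=0$, then $g$ divides $G$, which proves the first claim.

Otherwise, consider
$$
p(z):=\operatorname{Res}_Y(g,G)=\prod_{y:\ g(z,y)=0}G(z,y),
$$
where roots are counted with multiplicity. This is a nonzero integer polynomial. The roots of $g(z,\cdot)$ grow at most polynomially in $|z|$, so $|p(z)|\le e^{Cn}(1+|z|)^{Cn}$. Hence $\tau(p)\le Cn$. On the polydisc, bounding all factors but one gives $|p|\le e^{Cn}|F|$. Lemma 2 now shows that, for small $\eta$,
$$
\max_{|z-\theta|\le\eta}|F(z)|\ge e^{-\ell_0(\eta)n},\qquad \ell_0(\eta)=o(\log(1/\eta)). \tag{11}
$$
When $m=0$ we have $|p|\ge1$, and $\ell_0$ is constant.

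Now allow noisy entries. A minor $F$ is multi-affine in them. Its nonzero coefficients are, up to sign, minors of the matrix in which the noisy entries are set to zero. If all coefficients vanish at $\theta$, then $F$ vanishes identically. Otherwise $F(\theta)\ne0$ almost surely. This proves the first claim.

In the latter case, take a monomial of maximal degree among those with a nonzero coefficient, and call that coefficient $F_0(z)$. For $\eta=2^{-u}$, with $u\ge2$ a sufficiently large integer, choose a deterministic point $z_u$ at which $F_0$ satisfies (11). Every noisy entry $\xi$ obeys
$$
\mathbf E|\xi-w|^{-1/2}\le\sqrt{8/\sigma}\qquad\text{for all }w\in\mathbb C .
$$
Integrating out the variables of the chosen monomial one at a time gives
$$
\mathbf E|F(z_u)|^{-1/2}\le(8/\sigma)^{n/2}|F_0(z_u)|^{-1/2}.
$$
Put $\lambda_u:=\sigma2^{-2k-7}u^{-4}$. By Markov's inequality, the event $|F(z_u)|<\lambda_u^n|F_0(z_u)|$ has probability at most $2^{-(k+2)n}u^{-2n}$.

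There are at most $kn$ nonzero rows, and hence at most $2^{(k+1)n}$ relevant minors. The union over minors and over $u$ has probability at most $2^{-n}$. Take $u=\lceil\log_2r\rceil$ and $\ell(r)=\ell_0(2^{-u})+\log(1/\lambda_u)$, which is $o(\log r)$. When $m=0$, a single value of $u$ suffices. ∎

## C Holomorphic families of projections

Lemma 3 provides a good minor near $\theta$ rather than at $\theta$. To return to $\theta$ we need a continuity estimate that does not involve the weights. We obtain it from the following result.

**Wente's inequality** ([19]; see also [3]). *Let $\phi,\chi$ be smooth on a closed disc. Let $w$ vanish on the boundary and satisfy $\Delta w=\phi_x\chi_y-\phi_y\chi_x$. Then $\|w\|_\infty\le C\|\nabla\phi\|_2\|\nabla\chi\|_2$, with an absolute constant $C$.*

The inequality extends to complex-valued functions by taking real and imaginary parts.

**Lemma 4.** *Let $M(\zeta)$ be a matrix that is holomorphic near a closed disc $\mathbb D$ centered at $0$. Let $\zeta_1$ lie in the concentric disc of half the radius, and assume that $M$ has full column rank at $0$ and at $\zeta_1$. Let $\Pi$ be the orthogonal projection onto the range of $M$, and let $\Phi:=\log\det(M^*M)$. Then $\Phi$ is subharmonic, and*
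$$
\|\Pi(0)-\Pi(\zeta_1)\|_F^2\le C\int_{\mathbb D}\Delta\Phi ,
$$
*where $C$ is absolute and $\Delta\Phi$ is understood as a measure.*

*Proof.* The function $e^\Phi$ is the squared norm of the holomorphic vector of maximal minors of $M$. So $\Phi$ is subharmonic. At each of the finitely many zeros of this vector, we can divide it by a power of the local coordinate to make it nonzero. Hence the range of $M$ extends holomorphically across these points as a map into the Grassmannian. We use the resulting smooth extension of $\Pi$.

Write $\zeta=x+iy$ and $\partial=\frac12(\partial_x-i\partial_y)$. Away from the zeros, let $M^+:=(M^*M)^{-1}M^*$. Differentiation gives
$$
X:=\partial\Pi=(I-\Pi)M'M^+,\qquad \bar\partial\Pi=X^*,\qquad \bar\partial M^+=(M^*M)^{-1}M'^*(I-\Pi).
$$
It follows that $\bar\partial X=XX^*-X^*X$ and $\bar\partial\partial\Phi=\bar\partial\operatorname{tr}(M^+M')=\|X\|_F^2$. In real coordinates,
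$$
\Delta\Pi=2i(\Pi_x\Pi_y-\Pi_y\Pi_x),\qquad \Delta\Phi=\|\Pi_x\|_F^2+\|\Pi_y\|_F^2 .
$$
The first identity extends to the zeros by continuity. At the zeros, $\Delta\Phi$ has additional positive point masses. Thus
$$
\mathcal E:=\int_{\mathbb D}\big(\|\Pi_x\|_F^2+\|\Pi_y\|_F^2\big)\le\int_{\mathbb D}\Delta\Phi .
$$

Let $Y:=\Pi(0)-\Pi(\zeta_1)$, so that $\|Y\|\le1$. The function $u:=\operatorname{tr}(Y\Pi)$ satisfies $u(0)-u(\zeta_1)=\|Y\|_F^2$ and
$$
\Delta u=2i\operatorname{tr}\big((Y\Pi)_x\Pi_y-(Y\Pi)_y\Pi_x\big).
$$
Write $u=w+v$, where $w$ vanishes on the boundary and $v$ is harmonic. Expand the trace in entries, apply Wente's inequality to each term, and use the Cauchy–Schwarz inequality. This gives $\|w\|_\infty\le C\mathcal E$.

The interior gradient estimate for harmonic functions and the Dirichlet principle give
$$
|v(0)-v(\zeta_1)|\le C\|\nabla v\|_2\le C\|\nabla u\|_2\le C\|Y\|_F\sqrt{\mathcal E}.
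$$
All constants are invariant under scaling of the disc. Hence $\|Y\|_F^2\le C\mathcal E+C\|Y\|_F\sqrt{\mathcal E}$, and the claim follows. ∎

## D Decay of correlation

*Proof of Theorem 1.* For an integer matrix, Lemma 1 applies with $\ell=0$. Also $re^{-2\sqrt r}\le\log K/\log r$ for $r\ge4$. Together with (3), this gives
$$
\|P-P_r\|_F^2\le(\sqrt{48}+1)^2\,\frac{n\log K}{\log r}\le\frac{200\,n\log k}{\log r}.
$$

In general, work on the event of Lemma 3, which does not involve $H$. Fix $H$ and $r\ge\max\{r_0,16/\delta^2\}$. For smaller $r$ we use the trivial bound $4n$. Set $\kappa:=\ell(r)+\log K$.

Let $\rho$ be the rank of $A$, and let $B$ be a basis minimizing $h^B$. Choose $\rho$ rows, forming a submatrix $A'$, with $\det A'_B\ne0$. By Lemma 3 there is $z_0$ with
$$
|z_0-\theta|\le1/r,\qquad |\det A'_B(z_0)|\ge e^{-\ell(r)n}.
$$
By part 1 of that lemma, $A(z_0)$ has rank $\rho$, and each of its bases is a basis of $A$. So $B$ also minimizes $h^B$ among the bases of $A(z_0)$. Let $P^0$ and $Q^0$ be the matrices associated with $A(z_0)$ and $H$. Lemma 1 gives
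$$
\|P^0-Q^0\|_F^2\le48\,\kappa n/\log r. \tag{12}
$$

Next we compare $P^0$ with $P$. We may assume $z_0\ne\theta$ and $\rho\ge1$. Let $\zeta_1:=|\theta-z_0|$ and $v:=(\theta-z_0)/\zeta_1$, and define
$$
M(\zeta):=H^{-1/2}A'(z_0+\zeta v)^T,\qquad |\zeta|\le\delta/2 .
$$
In the notation of Lemma 4, $\Pi(0)=I-\overline{P^0}$ and $\Pi(\zeta_1)=I-P$. The Cauchy–Binet formula gives
$$
e^{\Phi(\zeta)}=\sum_{B'}\frac{|\det A'_{B'}(z_0+\zeta v)|^2}{h^{B'}}.
$$
Only bases $B'$ of $A$ contribute, and they all satisfy $h^{B'}\ge h^B$. The numerators sum to at most $K^{2n}$. Therefore
$$
\Phi(\zeta)\le2n\log K-\log h^B,\qquad \Phi(0)\ge-2\ell(r)n-\log h^B .
$$
The weights cancel in the difference, leaving $\Phi(\zeta)-\Phi(0)\le2\kappa n$. Jensen's formula on the disc of radius $\delta/2$ yields
$$
\int_{|\zeta|\le2/r}\Delta\Phi\le\frac{4\pi\kappa n}{\log(\delta r/4)}\le\frac{8\pi\kappa n}{\log r}.
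$$
By Lemma 4,
$$
\|P-P^0\|_F^2\le C\kappa n/\log r. \tag{13}
$$

Finally we compare $Q^0$ with $Q$. The resolvent identity reads
$$
R(a)-R^0(a)=H^{1/2}(H+aL)^{-1}\,a(L^0-L)\,(H+aL^0)^{-1}H^{1/2}.
$$
Both $H^{1/2}(H+aL)^{-1/2}$ and $a^{1/2}(H+aL)^{-1/2}$ are contractions, and the same holds with $L^0$. By (10),
$$
\|R(a)-R^0(a)\|\le\|L-L^0\|\le C\Lambda/r=C/\sqrt r .
$$
Hence $\|Q-Q^0\|_F^2\le Cn/r$.

Combining this with (3), (12) and (13), we conclude that
$$
\|P-P_r\|_F^2\le Cn\,\frac{1+\ell(r)}{\log r}.
$$
Here $\ell(r)=o(\log r)$, and $\ell$ is constant when $S$ is algebraic. ∎

*Proof of Proposition 1.* Regard the nonzero entries as the edges of a bipartite graph on rows and columns. Expand $P$ in Walsh characters of the signs, with coefficients $\widehat P(W)$ indexed by sets $W$ of edges.

For $i\ne j$, the entry $P_{ij}$ changes sign when column $i$ or column $j$ is negated. It is unchanged when any row or any other column is negated. So $\widehat P_{ij}(W)=0$ unless the vertices of odd degree in $W$ are exactly $i$ and $j$. Such a set contains a path from $i$ to $j$, and hence $|W|\ge2d(i,j)$.

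Let $P^e$ be the projection after flipping the sign of entry $e$. Both $P$ and $P^e$ are obtained by subtracting a projection of rank at most one from the projection for the system without that row. Thus $\|P-P^e\|_F^2\le2$. By Parseval's identity,
$$
2\,\mathbf E\sum_{i,j:\ d(i,j)<\infty}d(i,j)P_{ij}^2\le\sum_W|W|\,\|\widehat P(W)\|_F^2=\frac14\sum_e\mathbf E\|P-P^e\|_F^2\le\frac\nu2 .\qquad∎
$$

## E Localized algorithms

*Proof of Theorem 2.* Self-concordance says that $(f_i'')^{-1/2}$ is 1-Lipschitz. Together with the behavior of $f_i$ at finite endpoints, this shows that $\psi_i$ is defined on $(-1,1)$ and that
$$
(1+|u|)^{-2}\le1-\psi_i'(u)\le(1-|u|)^{-2}.
$$
For $|u|\le1/8$ we get $|\psi_i'(u)|\le3|u|$ and $|\psi_i(u)|\le\frac32u^2$. On the Euclidean ball of radius $2s\le1/8$, it follows that
$$
\|\psi(\xi)-\psi(\xi')\|_1\le\tfrac32\big(\|\xi\|+\|\xi'\|\big)\|\xi-\xi'\|\le\tfrac38\|\xi-\xi'\|, \tag{14}
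$$
where $\|\cdot\|_1$ is the $\ell_1$-norm.

By (3), all columns of $P_r$ and $I-P_r$ have norm at most one. The same holds for $P$ and $I-P$. In particular, $P$ and $P_r$ have norm at most one from $\ell_1$ to $\ell_2$. By (14), the iteration map sends the ball of radius $2s$ into itself and is a contraction there. The same is true with $P$ in place of $P_r$.

Let $\xi^j$ be the fixed point of the map with $P$, and put $x=x^0+H^{-1/2}\xi^j$. Since $\xi^j-s_je_j\in\operatorname{Im}(P)$, we have $Ax=b+p_j$. Since $P(\xi^j-\psi(\xi^j))=0$, the vector $\nabla f(x)-\nabla f(x^0)$ is orthogonal to $\operatorname{Ker}(A)$. Therefore $x=x^\star(b+p_j)$.

Let $X$ be the matrix with columns $\xi^j$, and let $Z:=\operatorname{diag}(s_j)$. Applying $\psi$ to each column, we have $X=(I-P)Z+P\psi(X)$. The absolute column sums of $\psi(X)$ are at most $\frac32(2s)^2$, and its absolute row sums are at most $\frac32\|X\|^2$. The Schur test gives
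$$
\|\psi(X)\|\le3s\|X\|\le\tfrac3{16}\|X\|.
$$
It follows that $\|X\|\le2s$ and $\|\psi(X)-Z\|\le2s$.

Let $X_t$ have columns $\xi_t^j$. Then
$$
X_{t+1}-X=P_r\big(\psi(X_t)-\psi(X)\big)+(P_r-P)\big(\psi(X)-Z\big).
$$
Applying (14) to each column of the first term, we obtain
$$
\|X_{t+1}-X\|_F\le\tfrac12\|X_t-X\|_F+2s\sqrt{\omega(r)n}.
$$
Since $\|X_0-X\|_F\le2s\sqrt n$, the claim follows by iteration. ∎

*Proof of Theorem 3.* Drop the interval constraints and replace $f_i(u)$ by $f_i(u)+\lambda\operatorname{dist}(u,J_i)^3$. Let $x^\lambda(c)$ be the solution. The new costs are twice continuously differentiable, with second derivatives at least $\alpha$. Differentiating the optimality condition gives
$$
\frac{\partial x^\lambda}{\partial c}=H^{-1/2}PH^{-1/2},
$$
where $H\succeq\alpha I$ depends on $c$ and $\lambda$. In particular, $x^\lambda$ is $1/\alpha$-Lipschitz.

The Gaussian Poincaré inequality states that $\operatorname{Var}F\le\gamma^2\,\mathbf E\|\nabla F\|^2$. Apply it to $x_i^\lambda$, conditionally on $c_{\mathcal N_r(i)}$. Since Definition 3 covers every $H$,
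$$
\sum_i\mathbf E\operatorname{Var}\big(x_i^\lambda\,\big|\,c_{\mathcal N_r(i)}\big)\le\frac{\gamma^2}{\alpha^2}\,\mathbf E\sum_{d(i,j)>r}P_{ij}^2\le\frac{\gamma^2}{\alpha^2}\,\omega(r)n .
$$

For fixed $c$, the penalized optimal values are at most the constrained optimal value. By strong convexity, $x^\lambda(c)$ stays bounded as $\lambda\to\infty$, and every limit point is feasible and optimal. Hence $x^\lambda(c)\to x(c)$. The common Lipschitz bound and dominated convergence give convergence in $L^2$, so the inequality passes to the limit. ∎

*Proof of Corollary 2.* Let the weights be $w_i$, let $B$ be the unique minimum-weight basis, and take $h_i=e^{\lambda w_i}$. By (6), $P_{jj}\to\mathbf 1_{j\notin B}$ as $\lambda\to\infty$.

Substitute $a=uh_j$ in the definition of $P_re_j$, with $u\in[1/\Lambda,1]$. The curvatures enter only through $a/(h_i+a\Lambda)$ and $h_i/(h_i+a\Lambda)$. These ratios converge, and their limits depend only on $u$ and on the order of $w_i$ and $w_j$. By dominated convergence, $(P_r)_{jj}$ tends to a number $q_j$ determined by the permitted local data. Definition 3 gives
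$$
\sum_j\big(q_j-\mathbf 1_{j\notin B}\big)^2\le\omega(r)n .
$$
Guess that $j\in B$ exactly when $q_j<1/2$. Each wrong guess contributes at least $1/4$ to this sum. ∎
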